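\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{A First-Price Auction Whose Pure Equilibria Are Exactly the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-price combinatorial auctions have offered either stability or efficiency. With unrestricted package bids, pure equilibria always exist, but some are very wasteful and must be excluded by a refinement or a behavioral assumption. With item bids, every pure equilibrium is efficient, but often there is none.

We show that one bidding language achieves both. In the {\em guaranteed-plan auction}, the auctioneer picks the outcome with the highest total bid and everyone pays what she bid. An outcome includes a public announcement as well as an allocation, and a bid may depend on what rivals are permitted to receive. For two or more bidders with arbitrary monotone valuations, under one fixed tie-breaking rule, the pure Nash equilibrium outcomes are exactly the core. Hence a pure equilibrium always exists, and each one maximizes welfare and raises at least the VCG revenue. For subadditive bidders, no-regret learning and Bayes--Nash equilibria with independent values retain an eighth of the optimal welfare. For these bidders, a variant with linear-size bids and polynomial-time winner determination always has a pure equilibrium, and each one attains half the optimum.

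Conventional languages cannot do this. Suppose that bidders share a language in which a bid depends only on the bidder's own bundle, and that pure equilibria always exist. Then, for any fixed $\epsilon\in(0,1)$, some $\epsilon$-equilibrium loses a factor $\Omega(m)$ of the welfare, where $m$ is the number of items.
\end{abstract}

\section{Introduction}

In 1986, Bernheim and Whinston~\cite{BW86} extended the first-price auction to general allocation problems. Each bidder names a payment for every outcome, and the auctioneer picks the outcome that pays the most. They found equilibria with excellent properties. These lie in the core, so they maximize welfare and raise at least as much revenue as the Vickrey--Clarke--Groves (VCG) mechanism. The same auction also has very bad equilibria. One bidder may win all $m$ items while $m$ small bidders, who together value them nearly $m$ times as much, bid nothing because none can displace her alone.

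The standard response is to assume more about the bidders. Bernheim and Whinston ask that equilibria be truthful or coalition-proof. Hoy, Jain, and Wilkens~\cite{HJW13} ask that they be cooperatively envy-free, and derive this condition from axioms about the impatience of losers. Their paper also raises a design question. It traces the bidding cycles in Overture's ad auction to a language that was too poor to support a pure equilibrium, and asks which languages are good and how complex they need to be.

We show that in combinatorial auctions {\em the language can do the work of the refinement}. There is a first-price auction whose pure equilibria produce all core outcomes and no others.

\paragraph{Bidding Languages.}
The two standard languages fail in opposite ways. Package bids, including the utility-target bids of~\cite{HJW13}, guarantee a pure equilibrium but admit the bad one above. With item bids, every pure equilibrium is efficient~\cite{HKMN11}, and Bayes--Nash equilibria of independent subadditive bidders achieve half the optimal welfare~\cite{FFGL13}. However, a pure equilibrium exists only when Walrasian prices do~\cite{HKMN11}. To our knowledge, no first-price auction was known to combine guaranteed existence with a constant-factor welfare bound for all pure equilibria, even for submodular bidders.

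The difficulty is that an equilibrium must quote prices high enough to deter every deviation. A package bid quotes the same price to every rival, so a single dollar of revenue can deter many of them at once.

\paragraph{The Guaranteed-Plan Auction.}
We let a bidder sign a {\em plan}, which consists of an allocation, payments, and a personal price list for each bidder. Signing guarantees the plan's revenue to the auctioneer. If the auctioneer permits someone to buy a bundle outside the plan, the guarantee shrinks by that bidder's listed price. Along any allocation, the listed prices must add up to at most the guarantee. Thus a dollar of revenue buys at most a dollar of deterrence in total.

Our main result (Theorem~\ref{thm:core}) is that for $n\geq2$ bidders with arbitrary monotone valuations, the pure equilibrium outcomes are exactly the core, provided ties favor a plan signed by everyone. The guarantee degrades gracefully: every pure $\epsilon$-equilibrium has a $1-\epsilon$ fraction of the optimal welfare. Whenever a coalition could block an outcome, one of its members can gain {\em on her own}.

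\paragraph{Short Bids and Learning.}
General price lists are exponentially long, as exact efficiency requires~\cite{NS06}. For subadditive bidders we can instead use bids of $O(n+m)$ numbers. The auctioneer then solves one minimum cut problem, a pure equilibrium always exists, and every pure equilibrium has half the optimal welfare. For any fixed factor above $2$, an equilibrium of the corresponding auction can also be found in expected polynomial time with demand queries (Theorem~\ref{thm:short}). With subadditive bidders, both versions keep a constant fraction of the welfare under no-regret learning and under independent private values (Theorem~\ref{thm:learning}).

\paragraph{Limits of Simpler Languages.}
Our bids refer to rivals, and they may exceed the bidder's value on outcomes that are not chosen. Section~\ref{sec:limits} shows what it costs to give up either feature.
\begin{itemize}
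\item If a common language of bids on one's own bundle guarantees a pure equilibrium, then $\epsilon$-equilibria can lose a factor $\Omega(m)$ for fixed $\epsilon\in(0,1)$. If the language includes single-item bids, even exact equilibria can lose a factor $m$.
\item For XOS or subadditive bidders and fixed $\epsilon\in(0,1/2]$, the best factor is $\Theta(\sqrt m)$ among such languages that let a bidder break her own ties.
\item Any first-price auction with $n\geq m+2$ that always has an equilibrium without overbidding also has an equilibrium that loses a factor $m$.
\end{itemize}
For XOS bidders, a very small reference to rivals already suffices. If item bids may depend on whether one designated rival wins anything, a pure equilibrium always exists and the loss is at most $6$.

\paragraph{Related Work.}
The connection between profit-target bids and the core is developed in~\cite{BW86,AM02,DM08}, and the description of the core by personalized bundle prices is due to Bikhchandani and Ostroy~\cite{BO02}. For position auctions, D\"utting, Fischer, and Parkes~\cite{DFP19} show that expressive first-price bids make every pure equilibrium efficient with at least the VCG revenue. Our main theorem gives this conclusion for all monotone valuations.

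The core is Maskin monotonic, so implementing it with an unrestricted mechanism is a classical matter~\cite{M99}. We borrow from that literature the idea that all players announce the same prices and a deviator trades at the prices announced by the others~\cite{Sch80}. Segal~\cite{Seg10} shows that such implementation needs little more communication than verification. Those mechanisms commit to a rule for handling disagreement. Our auctioneer has no such freedom, since she must maximize revenue at {\em every} bid profile and may charge a bidder only what that bidder offered. This restriction is related to the credibility of Akbarpour and Li~\cite{AL20}, although we rely on the outcome being announced publicly.

Welfare bounds for restricted languages appear in~\cite{CKS16,HKMN11,FFGL13,ST13,BLNP14}. Simultaneous second-price auctions have pure equilibria for XOS bidders, but their welfare bound assumes no overbidding~\cite{CKS16}. For subadditive bidders such equilibria may not exist, and finding one takes exponential communication when they do~\cite{DFK15}. Our factor $2$ for short bids coincides with Roughgarden's communication barrier for subadditive bidders~\cite{R14}.

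\section{Definitions and Preliminaries}

There are $n\geq2$ bidders and a set $M$ of $m$ items. Each valuation $v_i:2^M\to\mathbb{R}_{\geq0}$ is monotone with $v_i(\emptyset)=0$. It is {\em subadditive} if $v_i(S\cup T)\leq v_i(S)+v_i(T)$, and {\em XOS} if it is a maximum of nonnegative additive functions. For a vector $a\in\mathbb{R}^M$ we write $a(T)=\sum_{j\in T}a_j$, and $x^+=\max(x,0)$.

An {\em allocation} is a list of $n$ disjoint bundles. For a coalition $C\subseteq[n]$, let $w(C)$ be the maximum of $\sum_{i\in C}v_i(O_i)$ over allocations $O$, and let $\OPT=w([n])$.

\subsection{First-Price Auctions and the Core}

\begin{definition}
A {\em first-price auction} consists of a set of outcomes $\omega$, each specifying an allocation $X(\omega)$, and a language for each bidder. A language is a set of nonnegative functions of the outcome. It contains the zero function, and each of its members takes finitely many values. Given bids $b_1,\dots,b_n$, the auctioneer announces an outcome $\omega$ maximizing $\sum_ib_i(\omega)$, and bidder $i$ pays $b_i(\omega)$.
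\end{definition}

A {\em state} is a bid profile together with a maximizing outcome. In a state, $R$ denotes the revenue, $u_i=v_i(X_i(\omega))-b_i(\omega)$ is $i$'s utility, and $\SW=R+\sum_iu_i$ is the welfare. Let $u_i^*$ be the supremum utility that $i$ can ensure by changing her own bid, when ties are then broken against her. The zero bid shows that $u_i^*\geq0$.

\begin{definition}
A state is an {\em $\epsilon$-equilibrium} if $u_i\geq(1-\epsilon)u_i^*$ for every $i$, and an {\em equilibrium} if this holds with $\epsilon=0$. An equilibrium is {\em tie-proof} if no deviation is profitable, however the resulting ties are broken.
\end{definition}

Thus the equilibria are precisely the pure Nash equilibria that arise under some deterministic tie-breaking rule. A tie-proof equilibrium survives under every rule that selects its outcome at its own bid profile.

\begin{definition}
An allocation $S$ with payments $p$ is in the {\em core} if the utilities $u_i=v_i(S_i)-p_i$ are nonnegative and
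\[\sum_{i\in[n]}p_i+\sum_{i\in C}u_i\geq w(C)\qquad\mbox{for every }C\subseteq[n]\enspace.\]
\end{definition}

The core is nonempty, since it contains any efficient allocation with $p_i=v_i(S_i)$. Taking $C=[n]$ shows that core outcomes are efficient. Taking $C=[n]\setminus\{i\}$ gives $p_i\geq w(C)-\sum_{k\neq i}v_k(S_k)\geq0$, and the middle term is $i$'s VCG payment.

\subsection{Guaranteed-Plan Auctions}

\begin{definition}
A {\em plan} $\theta$ consists of an allocation $S^\theta$, nonnegative payments $p_i^\theta$ with total $R^\theta$, and price lists $P_i^\theta:2^M\to[0,R^\theta]$ with $P_i^\theta(\emptyset)=0$. For $c\geq1$, the plan is {\em $c$-valid} if
\[\sum_{i\in[n]}P_i^\theta(O_i)\leq cR^\theta\qquad\mbox{for every allocation }O\enspace.\]
\end{definition}

Validity does not involve the valuations. The auction offers a fixed set $\Theta$ of plans, and the auctioneer can either carry out a plan or sell the items separately. In the latter case a bidder needs a permit to collect the items she wins.

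\begin{definition}
The {\em guaranteed-plan auction} with plan set $\Theta$ works as follows.
\begin{itemize}
\item Bidder $i$ submits item bids $a_i\in\mathbb{R}_{\geq0}^M$, requests a permit $T_i\subseteq M$, and offers a fee $f_i\geq0$ for it. She may also {\em sign} one plan in $\Theta$.
\item An outcome of the first kind is the {\em settlement} of a plan $\theta\in\Theta$. The allocation is $S^\theta$. Bidder $i$ pays $p_i^\theta$ if she signed $\theta$, and nothing otherwise.
\item An outcome of the second kind is an {\em open sale}. It specifies an allocation $Z$ and permits $Y_1,\dots,Y_n\subseteq M$, which may overlap. It also {\em calls} at most one plan from each bidder, with no plan called twice. Bidder $i$ receives $Z_i\cap Y_i$ and pays $a_i(Z_i)+f_i\cdot\ind{Y_i=T_i}$. If the plan $\theta$ she signed is called from her, she also pays the {\em guarantee}
\[\Big(R^\theta-\sum_{k\in[n]}P_k^\theta(Y_k)\Big)^+\enspace.\]
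\item The auctioneer chooses an outcome with the largest total payment.
\end{itemize}
\end{definition}

Each payment depends only on the outcome and the payer's own bid, and the set of outcomes does not depend on the bids. So this is a first-price auction. We say that ties {\em favor settlement} if the auctioneer settles a plan whenever everyone has signed it and its settlement maximizes revenue.

\section{Buying Against a Plan}

Our welfare and revenue guarantees rest on two facts. A bidder can always buy any bundle at the prices the others have quoted, and these prices are covered by the revenue. Fix a bid profile and define
\[\beta_{ij}=\max_{k\neq i}a_{kj}\qquad\mbox{and}\qquad\phi_i(T)=\sum_{\theta\in E_{-i}}P_i^\theta(T)\enspace,\]
where $E_{-i}$ is the set of distinct plans signed by bidders other than $i$.

\begin{lemma}[Purchase]\label{lem:purchase}
Suppose bidder $i$ signs no plan, requests $T$ with a fee $f>\phi_i(T)$, and places item bids $y$ that vanish outside $T$. In every maximizing outcome, she receives each item $j\in T$ with $y_j>\beta_{ij}$ and pays at most $y(T)+f$.
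\end{lemma}

\begin{proof}
Let $G=\sum_{\theta\in E_{-i}}R^\theta$. No settlement earns more than $G$. Consider an open sale that grants $T$ to $i$, grants empty permits to the others, and calls each plan in $E_{-i}$ from one of its signers. It earns at least $f+G-\phi_i(T)>G$. So every maximizing outcome is an open sale.

In an open sale with $Y_i\neq T$, changing $Y_i$ to $T$ gains $f$. It reduces the guarantee of each called plan $\theta$ by at most $P_i^\theta(T)$. No plan is called twice, so the total loss is at most $\phi_i(T)<f$. Hence $Y_i=T$ in every maximizing outcome.

Finally, $Z$ affects revenue only through the item bids. Each item on which $i$ is the strictly highest bidder therefore lies in $Z_i$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
If all plans in $\Theta$ are $c$-valid, then in every state and for every allocation $O$,
\[\sum_{i\in[n]}\beta_i(O_i)+\frac1c\sum_{i\in[n]}\phi_i(O_i)\leq R\enspace.\]
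\end{lemma}

\begin{proof}
Let $E$ be the set of distinct signed plans. The auctioneer can hold an open sale that assigns each item to a highest bidder, grants only empty permits, and calls each plan in $E$ from a signer. Thus
\[R\geq\sum_{j\in M}\max_ka_{kj}+\sum_{\theta\in E}R^\theta\enspace.\]
The first sum is at least $\sum_i\beta_i(O_i)$ because the bundles $O_i$ are disjoint. By validity, the second is at least $\frac1c\sum_{\theta\in E}\sum_iP_i^\theta(O_i)\geq\frac1c\sum_i\phi_i(O_i)$.
\end{proof}

These proofs explain the design. Permits may overlap, so an all-or-nothing fee for a permit creates no obstacle for other bidders. Guarantees on different plans add up, so groups with different price lists cannot cover them with the same revenue. Each plan is called only once, so a second signature keeps the guarantee in place when the first signer leaves, without increasing it.

\section{Static Equilibrium Analysis}

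We can now state our main result.

\begin{theorem}\label{thm:core}
Let $\Theta$ be the set of all $1$-valid plans. For any $n\geq2$ and any monotone valuations, the guaranteed-plan auction has the following properties.
\begin{enumerate}
\item Every equilibrium produces a core outcome.
\item Every core outcome is produced by a tie-proof equilibrium in which a plan signed by all bidders is settled.
\item Every $\epsilon$-equilibrium has welfare at least $(1-\epsilon)\OPT$.
\end{enumerate}
In particular, under any deterministic tie-breaking rule that favors settlement, the pure Nash equilibrium outcomes are exactly the core.
\end{theorem}

We prove the two inclusions through lemmas that apply to any plan set.

\subsection{Every Equilibrium Is in the Core}

Consider two items and four bidders. Bidders $1$ and $2$ each value the pair at $1$ and single items at $0$. Bidder $3$ values the first item at $3/4$, and bidder $4$ values the second at $3/4$. With package bids, it is an equilibrium for $1$ and $2$ to bid their values while $3$ and $4$ bid nothing.

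Suppose instead that $1$ and $2$ sign a $1$-valid plan that sells the pair for $1$. The prices it quotes to $3$ and $4$ for their items sum to at most $1$. One of them faces a price of at most $1/2$ and gains by buying alone. The general argument is the same.

\begin{lemma}\label{lem:block}
If all plans in $\Theta$ are $c$-valid, then in every state and for every coalition $C$,
\[cR+\sum_{i\in C}u_i^*\geq w(C)\enspace.\]
Consequently, every $\epsilon$-equilibrium has $\SW\geq(1-\epsilon)\OPT/c$.
\end{lemma}

\begin{proof}
Let $O$ be an allocation attaining $w(C)$. Bidder $i$ can request $O_i$ with a fee just above $\phi_i(O_i)$ and bid just above $\beta_{ij}$ on each $j\in O_i$. By Lemma~\ref{lem:purchase},
\[u_i^*\geq v_i(O_i)-\beta_i(O_i)-\phi_i(O_i)\enspace.\]
Summing over $C$ and applying Lemma~\ref{lem:cover} proves the inequality. In an $\epsilon$-equilibrium,
\[\SW\geq(1-\epsilon)\Big(R+\sum_iu_i^*\Big)\geq\frac{1-\epsilon}{c}\Big(cR+\sum_iu_i^*\Big)\geq\frac{1-\epsilon}{c}\,\OPT\enspace.\qedhere\]
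\end{proof}

\subsection{Every Core Outcome Is an Equilibrium}

Say that a plan $\theta$ {\em supports} the valuations if
\[v_i(S_i^\theta)-p_i^\theta\geq v_i(T)-P_i^\theta(T)\qquad\mbox{for every bidder $i$ and bundle $T$}\enspace.\]

\begin{lemma}\label{lem:support}
Suppose $\theta\in\Theta$ supports the valuations. Let every bidder sign $\theta$ with zero item bids and a zero fee. These bids, together with the settlement of $\theta$, form a tie-proof equilibrium.
\end{lemma}

\begin{proof}
The settlement of $\theta$ earns $R^\theta$. Other settlements earn nothing, and an open sale earns at most $R^\theta$. So we have a state.

Let $i$ deviate to any bid, and consider any maximizing outcome. Since $n\geq2$, the auctioneer could grant only empty permits and call $\theta$ from another bidder. The revenue is therefore still at least $R^\theta$. There are three cases.
\begin{itemize}
\item {\em The plan $\theta$ is settled.} The others pay $R^\theta-p_i^\theta$. So $i$ pays at least $p_i^\theta$ for $S_i^\theta$.
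\item {\em Another plan is settled, giving $i$ a bundle $T$.} The others pay nothing. So $i$ pays at least $R^\theta\geq P_i^\theta(T)$.
\item {\em There is an open sale.} The others pay at most $R^\theta-P_i^\theta(Y_i)$ in total. So $i$ pays at least $P_i^\theta(Y_i)$ for a subset of $Y_i$.
\end{itemize}
By monotonicity and the support condition, her utility is at most $v_i(S_i^\theta)-p_i^\theta$ in each case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
In an equilibrium $u_i\geq u_i^*\geq0$, so Lemma~\ref{lem:block} with $c=1$ gives the core inequalities. It also gives part 3.

For part 2, take a core outcome $(S,p)$ with utilities $u_i$ and revenue $R$, and set
\[P_i(T)=(v_i(T)-u_i)^+\enspace.\]
Given an allocation $O$, let $C=\{i:v_i(O_i)>u_i\}$. Then
\[\sum_{i\in[n]}P_i(O_i)=\sum_{i\in C}(v_i(O_i)-u_i)\leq w(C)-\sum_{i\in C}u_i\leq R\enspace.\]
In particular $P_i\leq R$. Also $P_i(\emptyset)=0$ and $p_i\geq0$, so $(S,p,P)$ is a $1$-valid plan. It supports the valuations because $v_i(T)-P_i(T)\leq u_i$. Lemma~\ref{lem:support} completes the proof.
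\end{proof}

The price lists in this proof are exactly the utility-target bids of~\cite{HJW13}. In their auction each bidder submits her own list. In ours, the other bidders hold her to it.

\section{Guaranteed-Plan Auctions with Short Bids}

A smaller plan set gives shorter bids. Call a plan {\em $c$-linear} if there are nonnegative entry prices $\mu_i$ and item prices $q_j$ such that
\[P_i^\theta(T)=\min\big(R^\theta,\ \mu_i+q(T)\big)\ \mbox{ for }T\neq\emptyset,\qquad\sum_{i\in[n]}\mu_i+q(M)\leq cR^\theta\enspace.\]
Such a plan is $c$-valid, and it is specified by $(S^\theta,p^\theta,\mu,q)$.

To construct these plans we use the dual of the configuration linear program:
\[\LP=\min\Big\{\sum_i\mu_i+q(M)\ :\ \mu_i+q(T)\geq v_i(T)\mbox{ for all }i,T;\ \ \mu,q\geq0\Big\}\enspace.\]
We have $\OPT\leq\LP$, and both programs can be solved in polynomial time with demand and value queries~\cite{NS06}. Feige~\cite{F09} rounds the primal solution to an allocation with expected welfare at least $\LP/2$ for subadditive valuations, and at least $(1-1/e)\LP$ for XOS valuations. For the subadditive case we use only that any fixed fraction below $1/2$ is achieved in polynomial time.

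\begin{theorem}\label{thm:short}
Let $\Theta$ be the set of $c$-linear plans.
\begin{enumerate}
\item A bid consists of $O(n+m)$ numbers, and a maximizing outcome can be found by one minimum cut computation.
\item Every $\epsilon$-equilibrium has welfare at least $(1-\epsilon)\OPT/c$.
\item An efficient tie-proof equilibrium exists whenever $\LP\leq c\cdot\OPT$. This always holds for subadditive bidders with $c=2$, and for XOS bidders with $c=e/(e-1)$.
\item For subadditive bidders and any fixed $c>2$, a tie-proof equilibrium can be found in expected polynomial time with demand and value queries.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, the open sale in the proof of Lemma~\ref{lem:cover} earns at least as much as any settlement, so it suffices to find the best open sale. Items go to highest bidders, every signed plan is called from a signer, and we may assume $Y_i\in\{T_i,\emptyset\}$. Let $E$ be the set of signed plans. It remains to choose the set $A$ of granted requests and the set $K\subseteq E$ of guarantees that stay positive, so as to maximize
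\[\sum_{i\in A}f_i+\sum_{\theta\in K}\Big(R^\theta-\sum_{i\in A}P_i^\theta(T_i)\Big)\enspace.\]
Build a network with an arc of capacity $f_i$ from the source to bidder $i$, an arc of capacity $P_i^\theta(T_i)$ from $i$ to $\theta\in E$, and an arc of capacity $R^\theta$ from $\theta$ to the sink. The objective equals $\sum_if_i+\sum_{\theta\in E}R^\theta$ minus the capacity of the cut that puts $A\cup(E\setminus K)$ on the source side. So a minimum cut solves the problem. One further comparison suffices to make ties favor settlement.

Part 2 is Lemma~\ref{lem:block}.

For parts 3 and 4, let $(\mu,q)$ attain $\LP$, and let $S$ be any allocation whose welfare $W$ satisfies $W\geq\LP/c$ and $W\geq\max_iv_i(M)$. With payments $p_i=v_i(S_i)$, these data form a $c$-linear plan with revenue $W$. Its prices satisfy $P_i(T)\geq v_i(T)$, so it supports the valuations and Lemma~\ref{lem:support} applies.

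For part 3, take $S$ to be efficient. For part 4, the rounded allocation has welfare at most $\LP$, and its expected welfare exceeds $\LP/c$ by a constant fraction of $\LP$. It therefore reaches $\LP/c$ with constant probability. Repeat until it does, and then give all items to a single bidder if that is better.
\end{proof}

\section{Dynamic Analysis}

Bidders in a repeated auction may never agree on a plan. For subadditive bidders, the welfare guarantee survives up to a constant factor as long as they have no regret.

Fix any tie-breaking rule. A {\em no-regret distribution} is a joint distribution of bounded valuations $v$ and bids $b$ with three properties:
\begin{itemize}
\item the valuations $v_1,\dots,v_n$ are independent;
\item for each $i$, the bids $b_{-i}$ are independent of $v_i$;
\item no bidder $i$ gains in expectation by switching to a bid that depends only on $v_i$ and fresh randomness.
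\end{itemize}
With fixed valuations these are the coarse correlated equilibria, which include mixed equilibria and describe no-regret learning. Bayes--Nash equilibria with independent values are also included.

\begin{theorem}\label{thm:learning}
If all plans in $\Theta$ are $c$-valid and the bidders are subadditive, then every no-regret distribution satisfies $\ex[\SW]\geq\ex[\OPT]/(8c)$.
\end{theorem}

The proof combines a random fee with the device of Feldman et al.~\cite{FFGL13}, in which a bidder bids a sample of her opponents' prices.

\begin{proof}
Let $O(v)$ be an efficient allocation for $v$, and fix $\gamma>0$. Bidder $i$ deviates as follows. She samples fresh valuations $v'_{-i}$ and requests $T=O_i(v_i,v'_{-i})$. She samples an independent copy $\beta_i'$ of the vector $\beta_i$, and bids $\beta_{ij}'+\gamma$ on each $j\in T$ and zero elsewhere. She draws her fee $f$ uniformly from $[0,v_i(T)/2]$ and signs no plan.

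Condition on $(v_i,T)$, which is independent of $b_{-i}$. Let
\[H=\{j\in T:\beta'_{ij}\geq\beta_{ij}\}\qquad\mbox{and}\qquad H'=\{j\in T:\beta_{ij}\geq\beta'_{ij}\}\enspace.\]
These sets have the same distribution and their union is $T$. Subadditivity gives $\ex[v_i(H)]\geq v_i(T)/2$.

By Lemma~\ref{lem:purchase}, she receives all of $H$ unless $f\leq\phi_i(T)$. The expected value lost to this event is at most $v_i(T)\Pr[f\leq\phi_i(T)]\leq2\,\ex[\phi_i(T)]$. Her expected payment is at most $\ex[\beta_i(T)]+m\gamma+v_i(T)/4$. Removing the conditioning, using the no-regret property, and letting $\gamma\to0$, we get
\[\ex[u_i]\geq\ex\Big[\tfrac14v_i(T)-\beta_i(T)-2\phi_i(T)\Big]\enspace.\]

Let $v''$ be a copy of $v$ that is independent of $b$. The triple $(v_i,T,b_{-i})$ has the same distribution as $(v_i'',O_i(v''),b_{-i})$. Summing over $i$ and applying Lemma~\ref{lem:cover} to the allocation $O(v'')$ gives
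\[\sum_i\ex[u_i]\geq\tfrac14\ex[\OPT]-2c\,\ex[R]\enspace.\]
The zero bid shows that $\ex[u_i]\geq0$. Hence $2c\,\ex[\SW]\geq\sum_i\ex[u_i]+2c\,\ex[R]\geq\ex[\OPT]/4$.
\end{proof}

\section{Limits of Simpler Languages}\label{sec:limits}

We now ask whether a conventional language could have done as well. Proofs omitted from this section are in Appendix~\ref{sec:proofs}.

\subsection{Bids on One's Own Bundle}

A {\em package language} is a set $L$ of functions $b:2^M\to\mathbb{R}_{\geq0}$ with $b(\emptyset)=0$, including the zero function. It defines a first-price auction for any number of bidders: the outcomes are the allocations, and each bidder chooses $b_i\in L$ and pays $b_i(X_i)$. Item bids, OR and XOR bids, and utility-target bids on bundles are all of this form.

Let $\alpha_\epsilon$ be the supremum of $\OPT/\SW$ over all $\epsilon$-equilibria with $\OPT>0$, for any number of bidders from a given class. Call $L$ {\em decisive} if a bidder can break her own ties: for every $b\in L$ and every inclusion-minimal maximizer $S$ of $b$, some $b'\in L$ with $\max b'\leq2\max b$ has only maximizers that contain $S$. For example, item bids, OR bids, and XOR bids are decisive.

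\begin{theorem}\label{thm:package}
Let $L$ be a package language in which every two-bidder XOS profile has a $\delta$-equilibrium for every $\delta>0$. Let $0<\epsilon<1$.
\begin{enumerate}
\item For monotone bidders, $\alpha_\epsilon\geq\epsilon m/2$.
\item If $L$ is decisive, then for XOS bidders, $\alpha_\epsilon\geq\sqrt{\epsilon m/2}$.
\end{enumerate}
Conversely, some decisive package language always has an equilibrium and satisfies $\alpha_\epsilon\leq2\lceil\sqrt m\rceil$ for subadditive bidders and $\epsilon\leq1/2$.
\end{theorem}

The lower bounds use a version of the AND--OR game of~\cite{HKMN11}. Any bid that can stabilize that game can be reused to exclude many small bidders. The argument is simplest when single-item bids are available, and then it applies to exact equilibria.

\begin{theorem}\label{thm:exact}
Suppose a package language contains the bid $x\cdot\ind{j\in S}$ for every item $j$ and every $x\geq0$. If every two-bidder monotone profile has an equilibrium, then $\alpha_0\geq m$ for monotone bidders.
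\end{theorem}

\begin{proof}
Take an equilibrium for $v_1(S)=\ind{S=M}$ and $v_2(S)=2\cdot\ind{S\neq\emptyset}$. Let $h=\max b_1$, so that $h\leq R$, and let $h_j=\max_{S\not\ni j}b_1(S)$. A single-item bid above $h-h_j$ surely wins $j$, so $u_2^*\geq2-h+h_j$.

If bidder $2$ received nothing, then $R\leq1$ and $u_2^*\geq1>u_2$. So she receives something, bidder $1$ pays nothing, and $2-R\geq2-h+h_j$ for every $j$. This forces $h=R$ and $h_j=0$ for every $j$. That is, $b_1(S)=R\cdot\ind{S=M}$.

If $R=0$, replacing $v_2$ by zero leaves an equilibrium with $\SW=0$ and $\OPT=1$. If $R>0$, let two bidders submit $b_1$. The first has valuation $b_1$ and wins $M$, and the second has valuation zero. Add $m$ bidders who bid zero and value one distinct item each at $R$. Any deviator must pay at least $R$ for a nonempty bundle. So this is an equilibrium with $\SW=R$ and $\OPT=mR$.
\end{proof}

\subsection{Bids That Never Exceed Values}

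A signer of a plan could be charged more than her value in an outcome that is not chosen. No choice of outcomes and languages removes this risk while keeping the guarantee.

\begin{theorem}\label{thm:exposure}
Consider any first-price auction with $n\geq m+2$ bidders. Suppose every monotone profile has an equilibrium in which $b_i(\omega)\leq v_i(X_i(\omega))$ for all bidders $i$ and all outcomes $\omega$. Then some equilibrium has $\OPT>0$ and $\SW\leq\OPT/m$.
\end{theorem}

\subsection{Bids That Mention One Rival}

For XOS bidders, one can pass the $\sqrt m$ barrier without plans or permits. Let the outcomes be plain allocations. Bidder $i$ submits two vectors $a_i,a_i'\in\mathbb{R}_{\geq0}^M$ and pays
\[a_i(X_i)+a_i'(X_i)\cdot\ind{X_{i+1}=\emptyset}\enspace,\]
with indices taken modulo $n$.

\begin{theorem}\label{thm:rival}
With XOS bidders, this auction always has an efficient tie-proof equilibrium, and every no-regret distribution satisfies $\ex[\SW]\geq\ex[\OPT]/6$.
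\end{theorem}

\section{Conclusion and Open Questions}

The bad pure equilibria of first-price combinatorial auctions can be removed without changing the payment rule or the auctioneer's objective. Once bids can quote a separate price to each rival, with the total covered by a guarantee, unilateral deviations enforce every core constraint.

The construction has costs. Our equilibria require the bidders to agree on a plan, and the open sale charges for item bids even when a permit is refused. We have not shown that any adjustment process reaches an equilibrium, and our bound for mixed play requires subadditivity. Several questions follow.
\begin{enumerate}
\item {\em Do simple dynamics find a plan?} When all bidders in the utility-target auction report true valuations and meet their targets, their bids form a supporting $1$-valid plan. Can such a process run inside the guaranteed-plan auction, with an incentive to follow each step?
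\item {\em Are public announcements necessary?} Theorem~\ref{thm:rival} avoids them for XOS bidders at a constant loss. Can bids on allocations alone implement the core?
\item {\em What happens when bidders share an outcome?} Lemma~\ref{lem:purchase} relies on items being private goods. Is there an analogue for public projects, or for ads that benefit several advertisers?
\end{enumerate}

\appendix
\section{Remaining Proofs}\label{sec:proofs}

\subsection{Lower Bounds for Package Languages}

Call a bundle $B$ {\em securable} if, for every $\gamma>0$, some $b\in L$ with $\max b<\gamma$ has only maximizers that contain $B$. Let $s$ be the largest size of a securable bundle.

\begin{lemma}\label{lem:securable}
Under the hypothesis of Theorem~\ref{thm:package}, $\alpha_\epsilon\geq\epsilon s/2$ for XOS bidders.
\end{lemma}

\begin{proof}
Assume $s\geq1$ and fix a securable bundle $B$ of size $s$. Suppose for contradiction that $\kappa=\alpha_\epsilon/(\epsilon s)<1/2$.

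{\em Some item of $B$ is always cheap.} Take any $b\in L$, let $h=\max b$, and let $t>\kappa h$. Consider the following state. One bidder has valuation $(h/\epsilon)\cdot\ind{S\neq\emptyset}$, bids $b$, and receives a maximizer of $b$. For each $j\in B$, another bidder has valuation $t\cdot\ind{j\in S}$, bids zero, and receives nothing. Here $\SW=h/\epsilon$ and $\OPT\geq st>\alpha_\epsilon\SW$, so this is not an $\epsilon$-equilibrium.

The first bidder has utility $(1-\epsilon)h/\epsilon$ and can never get more than $h/\epsilon$. So one of the others has $u_i^*>0$. Hence some bid in $L$, placed against $b$, wins an item of $B$ for less than $t$ in every maximizing allocation. This remains true when the other zero bidders are removed.

{\em Revenue vanishes in a two-bidder market.} Consider the XOS valuations
\[v_1(S)=\max\Big(\ind{S\cap B\neq\emptyset},\ \frac{s+1}{s^2}|S\cap B|\Big),\qquad v_2(S)=\ind{S\cap B\neq\emptyset}\enspace.\]
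Bidder $1$ has value $1+1/s$ if she gets all of $B$, and value $1$ if she gets a nonempty proper part of it. The welfare is always at most $2$.

Take a $\delta$-equilibrium with revenue $R$. Both bids have maximum at most $R$, so the first step gives $u_i^*\geq1-\kappa R$ for $i=1,2$. Since $u_i^*\leq2$, we also have $u_i\geq u_i^*-2\delta$. Thus
\[2-R\geq u_1+u_2\geq2-2\kappa R-4\delta\enspace,\]
and so $R\leq4\delta/(1-2\kappa)$.

{\em Bidder $1$ then deviates.} Fix a bid $\hat b\in L$ with $\max\hat b<1/(2s)$ whose maximizers all contain $B$. Let $g>0$ be the gap between its two largest distinct values. For small enough $\delta$, we have $R<g$ and $u_2>0$. The latter means that bidder $2$ holds an item of $B$, so $u_1\leq1$.

If bidder $1$ bids $\hat b$, every maximizing allocation gives her a maximizer of $\hat b$, since any other allocation earns at most $\max\hat b-g+R<\max\hat b$. So $u_1^*\geq1+1/(2s)$. This contradicts $u_1\geq u_1^*-2\delta$ for small $\delta$.
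\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:package}]
We may assume that $\alpha_\epsilon$ is finite.

For part 1, let one bidder have valuation $t\cdot\ind{S=M}$ with $t>0$, and let a second have valuation zero. The state with zero bids and nothing allocated has no welfare, so it is not an $\epsilon$-equilibrium. Hence some bid surely wins $M$ for less than $t$. Since $t$ is arbitrary, $s=m$, and Lemma~\ref{lem:securable} applies.

For part 2, there are finitely many bundles and $L$ is decisive. So there is $\gamma_0>0$ such that every minimal maximizer of a bid with $\max b<\gamma_0$ is securable. Let one bidder have valuation $t|S|$ with $0<tm<\gamma_0$, and let a second have valuation zero and bid zero. For the first bidder, a bid with $\max b\geq\gamma_0$ gives negative utility. Any other bid may be awarded a minimal maximizer, which has at most $s$ items. So $u_1^*\leq ts$.

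If $s=0$, zero bids with nothing allocated form an equilibrium with no welfare, a contradiction. Otherwise, let her place a bid with maximum below $\min(\gamma_0,\epsilon ts)$ whose maximizers all contain a securable bundle of size $s$. Award her a minimal maximizer, which has exactly $s$ items. This is an $\epsilon$-equilibrium with $\OPT/\SW=m/s$. Together with Lemma~\ref{lem:securable}, we get $\alpha_\epsilon^2\geq(m/s)(\epsilon s/2)=\epsilon m/2$.
\end{proof}

\subsection{A Matching Package Language}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:package}]
Let $k=\lceil\sqrt m\rceil$. Partition $M$ into at most $k$ nonempty blocks of size at most $k$. Let $L$ consist of the bids that vanish on every bundle other than a single block. This language is decisive.

{\em Existence.} Treat the blocks as the goods of an assignment market, and take a Walrasian equilibrium with prices $\rho$~\cite{SS71}. We may assume that at most $n-1$ prices are positive. Indeed, if $n$ are positive, then every bidder holds one of those blocks, and we can subtract the smallest of the $n$ prices from each of them.

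Let everyone bid $\rho$. The Walrasian assignment earns $\sum_B\rho_B$, which is the maximum. After any deviation, the other $n-1$ bidders still offer this total, so the deviator pays at least $\rho_B$ for a block $B$. Ties can be broken so that she receives a block or nothing. Hence she cannot gain.

{\em Welfare.} In any state, let $p_i$ be $i$'s payment and let $r_B$ be the amount paid for block $B$, or zero if nobody receives exactly $B$. If $B$ is given to $i$, the others can still pay at least $R-p_i-r_B$. They never pay more than $R$. So a bid above $p_i+r_B$ on $B$ alone surely wins it, and $u_i^*\geq v_i(B)-p_i-r_B$. In an $\epsilon$-equilibrium with $\epsilon\leq1/2$, every matching of bidders to blocks therefore has value at most $2\sum_iu_i+2R=2\SW$.

Now take an efficient allocation $O$, and join $i$ to $B$ whenever $O_i$ meets $B$. By subadditivity and monotonicity, the values $v_i(B)$ of these edges sum to at least $\OPT$. This bipartite graph has maximum degree at most $k$, so by K\"onig's theorem it is a union of $k$ matchings. Hence $\OPT\leq2k\,\SW$.
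\end{proof}

\subsection{Overbidding}

\begin{proof}[Proof of Theorem~\ref{thm:exposure}]
Let $v_1(S)=v_2(S)=\ind{S=M}$, and let all other valuations be zero. In the assumed equilibrium, bidders $3,\dots,n$ bid zero. Each of the first two bids zero on every outcome that does not give her $M$. If neither receives $M$, the welfare is zero and we are done. So suppose bidder $1$ receives $M$ and pays $R$.

If $R=0$, replace $v_1$ by zero. The state remains an equilibrium, with $\SW=0$ and $\OPT=1$.

If $R>0$, keep the state and change the valuations. Let $v_1(S)=R\cdot\ind{S=M}$, let $v_2=0$, and let $m$ other bidders value one distinct item each at $R$. Bidder $1$ could gain only by ensuring $M$ at a price below $R$, which would have been profitable before. If one of the $m$ small bidders deviates and receives an item, the others pay nothing. They still offer $R$ for the original outcome, so she pays at least $R$. The state is therefore an equilibrium with $\SW=R$ and $\OPT=mR$.
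\end{proof}

\subsection{Bids That Mention One Rival}

The equilibrium below uses the supporting prices of an efficient allocation, as in the second-price and conditional equilibria of~\cite{CKS16,FKL12}.

\begin{proof}[Proof of Theorem~\ref{thm:rival}]
Let $O$ be an efficient allocation of all items. Since the valuations are XOS, there is $q\in\mathbb{R}^M_{\geq0}$ such that $q(O_i)=v_i(O_i)$, and $q(T)\leq v_i(T)$ for $T\subseteq O_i$. In particular $q(M)=\OPT$. Moving a bundle $T$ to bidder $i$ yields welfare at least $v_i(T)+q(M)-q(O_i\cup T)$. Efficiency therefore implies
\[v_i(T)\leq q(O_i\cup T)\enspace.\]

{\em Existence.} Let $a_i$ equal $q$ on $O_i$, let $a_i'$ equal $q$ on $O_{i+1}$, and let both vanish elsewhere. No item $j$ can earn more than $q_j$, so $O$ maximizes revenue. Every bidder has utility zero.

If $i$ deviates, the others still offer $q(M)$ for the allocation that transfers $O_i$ to bidder $i-1$. If $i$ receives $T\neq\emptyset$, the others pay nothing for the items of $O_i\cup T$, so they pay at most $q(M)-q(O_i\cup T)$. Thus she pays at least $q(O_i\cup T)\geq v_i(T)$ and does not gain.

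{\em Welfare.} Take any state. Let $p_i$ be $i$'s payment, and let $r_j$ be the amount paid for item $j$, so that $\sum_ip_i=r(M)=R$. Let $i$ deviate to the unconditional item bids $y$ that equal $q/2$ on $O_i$ and vanish elsewhere.

Consider giving her exactly $O_i$ and removing those items from the other bidders. Among the others, only bidder $i-1$ can have her condition switched off. So they still pay at least $R-p_i-p_{i-1}-r(O_i)$. They pay at most $R$ in any allocation. In every maximizing allocation, $i$ therefore pays at least $y(O_i)-p_i-p_{i-1}-r(O_i)$.

Her value is at least twice her payment, so her utility obeys the same lower bound. These deviation utilities sum to at least $\OPT/2-3R$, and the deviations depend only on the valuations. This is $(1/2,3)$-smoothness in the sense of~\cite{ST13}. Letting each bidder sample the others' valuations, as in the proof of Theorem~\ref{thm:learning}, gives $\sum_i\ex[u_i]+3\,\ex[R]\geq\ex[\OPT]/2$. Since $\ex[u_i]\geq0$, we conclude that $\ex[\SW]\geq\ex[\OPT]/6$.
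\end{proof}

\end{document}
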